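# Truncation helps: optimal rates for K-means clustering with local d_χ-privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The bounded perturbation mechanism (BPM) of Yang, Tjuawinata and Lam flattens the multi-dimensional Laplace density beyond a radius $L$, so that reports stay in a bounded box. We ask whether this truncation loses or gains information about the optimal K-means clustering, and show that it gains a polynomial amount. For $n$ users and fixed $d\ge2$, $K\ge2$ and privacy budget, the minimax excess cost is of order $(\log n/n)^{2/(d+4)}$ from BPM reports, against $(\log n/n)^{2/(2d+3)}$ without truncation. We determine the whole transition as $L$ grows. We also show that the best one-round d_χ-private protocol has excess cost of order $(\log n/n)^{2/(d+3)}$, and that interaction saves at most the logarithm. No assumption is made on the data beyond boundedness.**

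***Index Terms*—Differential privacy, K-means clustering, d_χ-privacy, minimax rates.**

## I. Introduction

In locally private clustering, a server must find good centroids from randomized reports. Under d_χ-privacy [2], the report distributions of two records may differ only in proportion to the distance between the records. For Euclidean distance, the standard solution adds noise with density proportional to $e^{-\epsilon|x|}$ [3]. Yang, Tjuawinata and Lam [1] proposed BPM, which uses $e^{-\epsilon\min\{|x|,L\}}$ on a bounded report space instead. Their reasons were bandwidth and interpretability.

The server in [1] runs K-means directly on the reports. The analysis assumes that the right partition is found, and leaves a bias that does not vanish as the population grows [1, Lemma 14]. It does not say what the reports would allow a better server to do. We therefore ask: *how accurately can the true data be clustered from BPM reports, and what is the statistical price of truncation?*

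One might expect a loss, since BPM sometimes sends an almost uniformly random point. In fact truncation improves the rate of convergence. The Laplace density is singular only at its tip, whereas BPM also has a crease along the sphere of radius $L$. The crease transmits fine detail much better than the tip does.

**TABLE I.** The minimax excess cost per user is $\Theta\big((\log n/n)^{2/q}\big)$.

| Reports | $q$ |
|---|---|
| Coordinatewise Laplace (the baseline of [1]) | $4d+1$ |
| Multi-dimensional Laplace | $2d+3$ |
| BPM with any fixed $L$ | $d+4$ |
| Best one-round d_χ-private protocol | $d+3$ |

Our contributions are as follows.

- We determine the minimax excess cost of BPM up to constant factors, uniformly over all thresholds bounded away from zero (Theorem 17). We also determine it for the baseline of [1] (Theorem 18).
- We construct an optimal one-round mechanism, and prove a lower bound for fully interactive protocols that matches it up to the logarithm (Theorem 19).
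- The same proof gives $q=d+1$ for ordinary local differential privacy (LDP) when $d\ge4$. Thus the total additive error $\tilde O(\sqrt n)$, known for every fixed approximation ratio above one [10], [12], is impossible at ratio one, even for two clusters.

Section II gives the definitions and tools. Section III presents the constructions, and Section IV derives the privacy and utility guarantees. Section V discusses related work and Section VI concludes.

## II. Preliminaries

### A. Problem Definition

Fix $d\ge2$ and $K\ge2$. User $i$ holds $v_i\in\mathcal D=[0,1]^d$, and $V=(v_1,\dots,v_n)$. For centroids $C=(c_1,\dots,c_K)$, let
$$\ell_C(v)=\min_j|v-c_j|^2,\qquad F_V(C)=\frac1n\sum_{i=1}^n\ell_C(v_i).$$
For a distribution $P$, write $F_P(C)=\int\ell_C\,dP$. The *minimax excess cost* of a protocol $\mathcal M$ is
$$\mathcal E_n(\mathcal M)=\inf_{\hat C}\ \sup_{V\in\mathcal D^n}\Big(\mathbb E F_V(\hat C)-\min_C F_V(C)\Big),$$
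where $\hat C$ ranges over all randomized functions of what the server sees.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$ and $K$. In statements about BPM and the Laplace mechanisms, they may also depend on $\epsilon$ and on an arbitrary fixed $L_0>0$. They never depend on $n$, $L$, the data, or the scale $h$ used below.

### B. d_χ-privacy

**Definition 1.** A mechanism with report density $q(\cdot\,|v)$ is *$\epsilon d_E$-private* if
$$q(t|v)\le e^{\epsilon|v-v'|}q(t|v')\quad\text{for all }t\text{ and all }v,v'\in\mathcal D.\tag{1}$$
It is *$\epsilon$-LDP* if (1) holds with the factor $e^\epsilon$ instead.

In a *one-round protocol*, the users independently apply such mechanisms, which may depend on the user and on public randomness. In an *interactive protocol*, users may speak repeatedly, each message depending on the sender's record, private coins and the public history. The transcript $t$ then has a density $\prod_iq_i(t|v_i)$ with respect to a data-independent measure. Privacy means that each factor satisfies (1), or its LDP version.

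Put
$$k(x)=e^{-\epsilon|x|},\qquad m_L=\max\{k,e^{-\epsilon L}\},\qquad r_L=\min\{k,e^{-\epsilon L}\},$$
$$g_L=k-r_L=m_L-e^{-\epsilon L},\qquad \omega_L=(1+L)^{d-1}e^{-\epsilon L}.$$

**Definition 2 ([1]).** The mechanism $\mathrm{BPM}_L$ reports a point of $\mathcal R_L=[-L,1+L]^d$ with density $\lambda_Lm_L(x-v)$. We write $\mathrm{BPM}_\infty$ for the multi-dimensional Laplace mechanism, with $m_\infty=g_\infty=k$ and $\omega_\infty=0$.

The constant $\lambda_L$ does not depend on $v$, because $g_L(\cdot-v)$ is supported in $\mathcal R_L$. We have $e^{-\epsilon\sqrt d}\le\lambda_L^{-1}\le\int k+(1+2L)^de^{-\epsilon L}$, and $\log m_L$ is $\epsilon$-Lipschitz. Hence BPM is $\epsilon d_E$-private, and
$$\lambda_L\asymp1,\qquad m_L(x-v)\asymp m_L(x)\quad(v\in\mathcal D).\tag{2}$$

### C. Analytic Tools

Let $\Omega=(-1,2)^d$, $\langle f,g\rangle=\int fg$, $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The Sobolev norms are $\|f\|_{(s)}^2=(2\pi)^{-d}\int\langle\xi\rangle^{2s}|\hat f|^2$. We use standard facts on radial Fourier transforms and Bessel functions [7]. In particular,
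$$\hat k(\xi)=c_d\,\epsilon(\epsilon^2+|\xi|^2)^{-(d+1)/2}\asymp\langle\xi\rangle^{-d-1}.\tag{3}$$

A set $E\subset\mathbb R^d$ is *$(a,\gamma)$-thick* if it fills at least a fraction $\gamma$ of every axis-parallel cube of side $a$.

**Theorem 3 (Logvinenko–Sereda [4], [5]).** *If $E$ is $(a,\gamma)$-thick and $f\in L^2$ is supported in a ball of radius $R$, then $\int|\hat f|^2\le C(d,a,\gamma,R)\int_E|\hat f|^2$.*

**Lemma 4.** *For fixed $a,\gamma,s>0$, every $(a,\gamma)$-thick $E$ and every $f\in C_c^\infty(\Omega)$ satisfy $\|f\|_{(-s)}^2\lesssim\int_E\langle\xi\rangle^{-2s}|\hat f|^2$.*

*Proof.* Take a nonzero $\zeta\in C_c^\infty$ with $\hat\zeta\ge0$, and put $M=\hat\zeta*\langle\cdot\rangle^{-s}$. Peetre's inequality gives $M(\xi)\asymp\langle\xi\rangle^{-s}$. The inverse transform of $M$ is supported in $\operatorname{supp}\zeta$, so Theorem 3 applies to the function with transform $M\hat f$. □

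**Theorem 5 (Generalized Gaussian quadrature [6, Ch. II]).** *Suppose that no nontrivial linear combination of $2m$ given continuous functions has $2m$ zeros in $[0,1]$. For every finite positive measure on $[0,1]$ with infinite support, some positive measure on $m$ points of $(0,1)$ gives these functions the same integrals.*

## III. K-means Clustering with $\epsilon d_E$-privacy

### A. General Construction

The server will estimate a smoothed cost. Fix $\chi_0\in C_c^\infty(\Omega)$ equal to one on $[-\frac12,\frac32]^d$. Let $Z$ have a smooth symmetric density $\rho$ supported in the unit ball. For $0<h\le\frac12$ and $C\in\mathcal D^K$, define
$$w_C(x)=\mathbb E\,(\chi_0\ell_C)(x-hZ).$$
For $v\in\mathcal D$ this equals $\mathbb E\,\ell_{C+hZ}(v)$, where all centroids receive the same shift.

**Lemma 6.** *For fixed $s>3/2$, both $\|w_C\|_{(s)}^2$ and $\sum_{j\in\mathbb Z^d}\langle j\rangle^{2s}|\hat w_C(j)|^2$ are $O(h^{3-2s})$.*

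*Proof.* Let $w=\chi_0\ell_C$. On $\Omega$, the function $\ell_C-|x|^2$ is concave, bounded and Lipschitz, uniformly in $C$. So $\partial_iw$ is bounded and has variation $O(1)$ on each line parallel to $e_i$. For $0<t\le1$, it follows that
$$\|\partial_iw(\cdot+te_i)-\partial_iw\|_2^2\lesssim\|\partial_iw(\cdot+te_i)-\partial_iw\|_1\lesssim t.$$
Take $t=1/R$, apply Plancherel's identity and sum over $i$. This gives $\int_{|\xi|\le R}|\xi|^4|\hat w|^2\lesssim R$. Since $\hat w_C(\xi)=\hat w(\xi)\hat\rho(h\xi)$ and $\hat\rho$ decays rapidly,
$$\|w_C\|_{(s)}^2\lesssim1+\sum_{R=2,4,8,\dots}R^{2s-3}(1+hR)^{-2s}\lesssim h^{3-2s}.$$
The functions involved are supported in cubes of side less than $2\pi$. The same argument with Parseval's identity therefore bounds the series. □

A *$\sigma$-estimator at scale $h$* for a mechanism $\mathcal M$ is a family of functions $U_C$ such that, for all $v\in\mathcal D$ and $C\in\mathcal D^K$,
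$$\mathbb E\,U_C(\mathcal M(v))=w_C(v),\qquad \mathbb E\,U_C(\mathcal M(v))^2\le\sigma^2.$$

**Algorithm 1: K-means clustering by smoothed costs**

*User side:*

1. User $i$ reports $x_i\leftarrow\mathcal M(v_i)$.

*Server side:*

2. Let $\mathcal G$ consist of all $K$-tuples from an $h$-net of $\mathcal D$ of size $O(h^{-d})$. Set $T=\sigma\sqrt{n/\log(2|\mathcal G|)}$.
3. For each $C\in\mathcal G$, clip the values $U_C(x_i)$ to $[-T,T]$ and let $\tilde F(C)$ be their average.
4. Choose $\tilde C$ minimizing $\tilde F$, draw a fresh $Z$, and return $\hat C=\tilde C+hZ$.

**Proposition 7.** *If $\mathcal M$ has a $\sigma$-estimator at scale $h$, then*
$$\mathcal E_n(\mathcal M)\lesssim h^2+\sigma\sqrt{\log(1/h)/n}.$$

*Proof.* Put $F_h(C)=\frac1n\sum_iw_C(v_i)=\mathbb E_ZF_V(C+hZ)$. Keeping each record's assignment fixed and using $\mathbb EZ=0$ gives $F_h\le F_V+h^2$.

Optimal centroids are the means of their clusters, so moving them to the net costs at most $h^2$. Thus $\min_{\mathcal G}F_h\le\min F_V+2h^2$.

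Clipping changes each expectation by at most $\sigma^2/T$. Bernstein's inequality and a union bound give
$$\mathbb E\max_{\mathcal G}|\tilde F-F_h|\lesssim\sigma\sqrt{\log(2|\mathcal G|)/n}.$$
Finally, $\mathbb EF_V(\hat C)=\mathbb EF_h(\tilde C)\le\min_{\mathcal G}F_h+2\,\mathbb E\max_{\mathcal G}|\tilde F-F_h|$. □

### B. Information in the Bounded Perturbation Mechanism

Write $\beta=(d+3)/2$ and $A_L=(1+L)^{(d-1)/2}e^{-\epsilon L}$, so that $e^{\epsilon L}A_L^2=\omega_L$. We first compute the contribution of the crease.

**Lemma 8.** *For $0<L<\infty$ and $|\xi|\ge1$, we have $|\hat r_L(\xi)|\lesssim A_L|\xi|^{-\beta}$. For $L_0\le L<\infty$, there is a thick set $E_L$, with parameters independent of $L$, on which $-\hat r_L(\xi)\gtrsim A_L\langle\xi\rangle^{-\beta}$.*

*Proof.* Since $r_L(x)=\int_L^\infty\epsilon e^{-\epsilon t}\mathbf 1\{|x|\le t\}\,dt$, the transform of a ball gives, with $s=|\xi|$,
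$$\hat r_L(\xi)=\epsilon(2\pi/s)^{d/2}\int_L^\infty e^{-\epsilon t}t^{d/2}J_{d/2}(ts)\,dt.$$
The identity $(t^{\mu+1}J_{\mu+1})'=t^{\mu+1}J_\mu$ yields
$$\int_L^\infty a(t)t^{\mu+1}J_\mu(ts)\,dt=-\frac{a(L)L^{\mu+1}J_{\mu+1}(Ls)}s-\frac1s\int_L^\infty\frac{a'(t)}t\,t^{\mu+2}J_{\mu+1}(ts)\,dt.\tag{4}$$
Use $\mu=d/2$, $a(t)=e^{-\epsilon t}/t$ and $|J_{\mu+1}(y)|\lesssim y^{-1/2}$. Both terms are $O(A_Ls^{-3/2})$, because
$$\int_L^\infty e^{-\epsilon t}\big(t^{(d-1)/2}+t^{(d-3)/2}\big)dt\lesssim A_L\qquad(d\ge2).$$
This proves the first claim.

For $L\ge L_0$, apply (4) again to the last integral. Both $a'(t)/t$ and its derivative are $O(e^{-\epsilon t}t^{-2})$ for $t\ge L_0$, so the last term of (4) is $O(A_Ls^{-5/2})$. The asymptotic expansion of $J_{d/2+1}$ now gives
$$-\hat r_L(\xi)=c\,L^{(d-1)/2}e^{-\epsilon L}s^{-\beta}\Big[\cos\Big(Ls-\tfrac{(d+3)\pi}4\Big)+O(1/s)\Big],$$
with $c>0$, uniformly in $L\ge L_0$.

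Let $E_L$ be the set where the cosine is at least $\frac12$ and $s$ exceeds a large constant. Beyond that radius, $E_L$ occupies a third of each radial period, and the period is at most $2\pi/L_0$. Integration in polar coordinates shows that $E_L$ is thick, uniformly in $L$. □

Define $\mathcal N(f)=(\int_{\mathbb R^d}f^2/m_L)^{1/2}$. By (2), if the data distribution changes by a density $f$ of integral zero, the $\chi^2$-divergence between the report distributions is of order $\mathcal N(g_L*f)^2$. The next theorem splits this quantity into a tip term and a crease term.

**Theorem 9.** *For $L_0\le L\le\infty$ and $f\in C_c^\infty(\Omega)$,*
$$\mathcal N(g_L*f)^2\asymp\|f\|_{(-d-1)}^2+\omega_L\|f\|_{(-\beta)}^2.$$
*The upper bound holds for all $0<L\le\infty$.*

*Proof.* We first show that
$$\mathcal N(k*f)^2\le\int\frac{(k*f)^2}{k}\lesssim\|f\|_{(-d-1)}^2.\tag{5}$$
Fix $R_0$ and a smooth $\zeta$ that equals one on $\Omega$ and is supported in the ball $B(0,R_0-1)$. The part of the integral over $|x|\le R_0$ is bounded using (3). For $|x|>R_0$,
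$$|k*f(x)|\le\|f\|_{(-d-1)}\|\zeta\,k(x-\cdot)\|_{(d+1)}\lesssim k(x)\|f\|_{(-d-1)},$$
because each derivative of $k$ is $O(k)$ outside the unit ball. This proves (5). Together with (3) and $m_L\le1$, it settles $L=\infty$.

*Upper bound.* We have $\mathcal N(r_L*f)^2\le e^{\epsilon L}\|r_L*f\|_2^2$. By Lemma 8, frequencies $|\xi|\ge1$ contribute $O(\omega_L\|f\|_{(-\beta)}^2)$. The others contribute $O(\|f\|_{(-d-1)}^2)$, since $e^{\epsilon L}\|r_L\|_1^2\lesssim(1+L)^{2d}e^{-\epsilon L}\lesssim1$. Now use $g_L=k-r_L$ and (5).

*Lower bound.* On $E_L$ we have $\hat g_L\ge\hat k$. Lemma 4 and (3) give
$$\|f\|_{(-d-1)}\lesssim\|g_L*f\|_2\le\mathcal N(g_L*f).\tag{6}$$
By (5), (6) and the triangle inequality, $\mathcal N(r_L*f)\lesssim\mathcal N(g_L*f)$.

For $|x|\ge L-R_0$ we have $m_L(x)\lesssim e^{-\epsilon L}$. For $|x|<L-R_0$ we have $r_L*f(x)=e^{-\epsilon L}\int f$. Lemmas 4 and 8 therefore give
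$$\omega_L\|f\|_{(-\beta)}^2\lesssim e^{\epsilon L}\|r_L*f\|_2^2\lesssim\mathcal N(r_L*f)^2+L^de^{-\epsilon L}\Big(\int f\Big)^2.$$
The last term is $O(\mathcal N(g_L*f)^2)$ by (6), since $|\int f|=|\langle f,\zeta\rangle|\lesssim\|f\|_{(-d-1)}$. □

**Lemma 10.** *For $L_0\le L\le\infty$, $\mathrm{BPM}_L$ has a $\sigma$-estimator at scale $h$ with*
$$\sigma^2\lesssim\frac{h^4}{h^{2d+3}+\omega_Lh^{d+4}}.$$

*Proof.* Call the right side $\sigma_0^2$, and note that $\sigma_0\gtrsim1$. For $f\in C_c^\infty(\Omega)$, use $|\langle f,w_C\rangle|\le\|f\|_{(-s)}\|w_C\|_{(s)}$ with the better of $s=d+1$ and $s=\beta$. Lemma 6 and Theorem 9 give
$$|\langle f,w_C\rangle|\lesssim\sigma_0\,\mathcal N(g_L*f).$$
So $g_L*f\mapsto\langle f,w_C\rangle$ is a well-defined bounded functional on a subspace of $L^2(dx/m_L)$. By the Riesz theorem, there is $\varphi$ with $\int\varphi^2m_L\lesssim\sigma_0^2$ and $\langle g_L*f,\varphi\rangle=\langle f,w_C\rangle$ for all such $f$.

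Since $g_L$ is even and $g_L*\varphi$ is continuous, $g_L*\varphi=w_C$ everywhere on $\Omega$. Set
$$U_C(x)=\lambda_L^{-1}\varphi(x)-e^{-\epsilon L}\int_{\mathcal R_L}\varphi,$$
omitting the second term when $L=\infty$. Its mean is $g_L*\varphi(v)=w_C(v)=O(1)$, and its variance is $O(\sigma_0^2)$ by (2). □

### C. Frequency Sampling Mechanism

The following mechanism spends the privacy budget on a single oscillation. Write $\operatorname{cas}t=\cos t+\sin t$. The parameter $\alpha$ is $1$ for $\epsilon d_E$-privacy and $0$ for LDP.

**Definition 11.** The *frequency sampling mechanism* $\mathrm{FSM}_{\alpha,h}$ draws $j\in\mathbb Z^d$ with probability
$$p(j)\propto\langle j\rangle^{1/2-d}(1+h|j|)^{-1}.$$
It then draws $y\in\{-1,1\}$ with probability $\frac12\big(1+y\,\eta_j\operatorname{cas}(j\cdot v)\big)$, where $\eta_j=\min\{\epsilon,1\}/(4\langle j\rangle^\alpha)$, and reports $(j,y)$.

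A report takes $O(\log(1/h))$ bits in expectation, or one bit if $j$ is public randomness.

**Lemma 12.** *Let $\epsilon\le\epsilon_0$ and $d+2\alpha\ge4$. Then $\mathrm{FSM}_{\alpha,h}$ has a $\sigma$-estimator at scale $h$ with $\sigma^2\lesssim\epsilon^{-2}h^{3-d-2\alpha}$, where the constant may depend on $\epsilon_0$.*

*Proof.* Let $\tilde w(j)=(2\pi)^{-d}\int w_C(x)\operatorname{cas}(j\cdot x)\,dx$. The Fourier series of $w_C$ reads $w_C(v)=\sum_j\tilde w(j)\operatorname{cas}(j\cdot v)$ on $\mathcal D$. Hence $U_C(j,y)=y\,\tilde w(j)/(p(j)\eta_j)$ is unbiased. The normalizing sum of $p$ is of order $h^{-1/2}$, so
$$\mathbb EU_C^2\lesssim\epsilon^{-2}h^{-1/2}\sum_j\langle j\rangle^{d+2\alpha-1/2}(1+h|j|)\,|\hat w_C(j)|^2.$$
Since $d+2\alpha-\frac12>3$, Lemma 6 gives the claim. □

### D. Hard Data Sets

For the lower bounds, we construct a distribution with many optimal clusterings and break the tie by a perturbation that is hard to detect. Rotational symmetry makes all directions equally good. We need an interval of offsets to be equally good as well.

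**Lemma 13.** *There is a bounded, rotationally invariant random vector $Y\in\mathbb R^d$ with the following properties.*

1. *Its law dominates a positive multiple of Lebesgue measure on $B(0,\frac12)$.*
2. *For every unit vector $u$ and every $|b|\le1$, the pair $(b\pm\sqrt{1+b^2})u$ is an optimal 2-means solution for $Y$.*

*Proof.* Any two centroids have the form $z+(b\pm a)u$ with $z\perp u$ and $a\ge0$. For rotationally invariant $Y$, their cost is
$$\mathbb E|Y|^2+|z|^2+b^2+a^2-2a\,\mathbb E|Y_1-b|.$$
Property 2 follows if
$$\mathbb E|Y_1-b|\le\sqrt{1+b^2}\ \text{ for all }b,\quad\text{with equality for }|b|\le1.\tag{7}$$
Indeed, the cost is then at least $\mathbb E|Y|^2-1$, and the stated pairs attain this value.

*Construction.* Put $p=2d$. We work in $\mathbb R^{2p+1}$ and project onto $d$ coordinates at the end. Let $W$ have density proportional to $(1+|x|^2)^{-(2p+3)/2}$. Its first coordinate has the Student density $\frac12(1+t^2)^{-3/2}$ [8], so $\mathbb E|W_1-b|=\sqrt{1+b^2}$ for all $b$. It remains to replace the unbounded tail of $W$.

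Let $\mu$ be the law of $|W|$ restricted to $(1,\infty)$. Apply Theorem 5 to the image of the finite measure $r\,\mu(dr)$ under $y=1/r$, and to the $p+2$ functions $1,y,y^2,y^4,\dots,y^{2p}$. Descartes' rule of signs verifies the hypothesis. Undoing the change of variable and the weighting, we get a positive measure $\mu'$ on $p/2+1$ points of $(1,\infty)$, of the same mass as $\mu$, with
$$\int r^{1-2i}\,d(\mu'-\mu)=0\qquad(0\le i\le p).\tag{8}$$
Let $Y$ be obtained from $W$ by replacing $\mu$ with $\mu'$ in the radial law. The density in the unit ball is unchanged, which gives property 1 after projection.

*Proof of (7).* Let $\vartheta$ be a coordinate of a uniform point of the unit sphere in $\mathbb R^{2p+1}$. Its density is proportional to $(1-t^2)^{p-1}$ on $[-1,1]$, and the second derivative of $b\mapsto\mathbb E|\vartheta-b|$ is twice this density. Hence $\Phi(s)=\mathbb E|\vartheta-\sqrt s|$ is of class $C^p$, is a polynomial of degree $p$ on $[0,1]$, and equals $\sqrt s$ for $s\ge1$. Put
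$$D(s)=\mathbb E|Y_1-\sqrt s|-\sqrt{1+s}=\int r\,\Phi(s/r^2)\,d(\mu'-\mu)(r).$$
By (8), $D=0$ on $[0,1]$. For large $s$, $D(s)=\sqrt s-\sqrt{1+s}<0$. So $D,D',\dots,D^{(p)}$ all vanish at $1$ and at infinity.

If $D$ were positive somewhere, it would change sign on $(1,\infty)$. Each differentiation would add a sign change, so $D^{(p+1)}$ would have at least $p+2$ of them. But outside finitely many points,
$$D^{(p+1)}(s)=c\,s^{-p-1/2}\,(\mu'-\mu)\big((1,\sqrt s)\big),\qquad c\ne0.$$
The last factor starts negative, ends positive, and increases only at its $p/2+1$ jumps. It therefore has at most $p+1$ sign changes. This contradiction proves $D\le0$, and hence (7). □

*The base distribution.* For the rest of this subsection, place the origin $z_0=0$ at the centre of $\mathcal D$. Choose $z_1,\dots,z_{K-2}\in\mathcal D$ and $0<\varrho<\frac12$ so that $z_0,\dots,z_{K-2}$ are at least $8\varrho$ apart. Choose $0<\delta\le\varrho/3$ with $|\delta Y|\le\varrho$. Let $P_0$ be the equal mixture of the law of $\delta Y$ and point masses at $z_1,\dots,z_{K-2}$.

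Let $\tau=(u,b)$ be uniform over unit vectors with $\min_l|u_l|\ge1/(2\sqrt d)$ and offsets $|b|\le\delta/8$. Let $C_\tau$ consist of $z_1,\dots,z_{K-2}$ and $(b\pm\sqrt{\delta^2+b^2})u$.

Every $C_\tau$ minimizes $F_{P_0}$. To see this, note that $F_{P_0}(C_\tau)\le\varrho^2/(K-1)$. A solution with no centroid within $2\varrho$ of some $z_i$ costs at least that much. In any other solution, the centroids near $z_1,\dots,z_{K-2}$ serve no point of $B(0,\varrho)$. At most two centroids then serve $\delta Y$, and Lemma 13 applies.

*The perturbations.* Fix a nonnegative $\chi\in C_c^\infty(B(0,\delta/2))$ equal to one on $B(0,\delta/4)$. Fix $\Theta\in C_c^\infty(\mathbb R)$ such that $\theta=\Theta^{(2d)}$ satisfies $\theta(0)=1$. With $\Delta$ the Laplacian and $\kappa>0$ a small constant, define
$$\psi_\tau(x)=\kappa h^2\,\Delta\Big[\chi(x)\,\theta\Big(\frac{u\cdot x-b}h\Big)\Big],\qquad P_\tau=P_0+\psi_\tau\,dx.$$

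**Lemma 14.** *There is $c_0>0$ such that the following hold for all sufficiently small $h$.*

1. *$\int\psi_\tau=0$, $|\psi_\tau|\,dx\le\frac12P_0$, and $\langle\ell_{C_\tau},\psi_\tau\rangle\le-2c_0h^2$.*
2. *$\psi_\tau=\sum_{\nu\in\{0,1,2\}^d}\partial^\nu\phi_\nu$, with smooth $\phi_\nu$ supported in $\mathcal D$ and $\|\phi_\nu\|_2^2\lesssim h^{4d+1}$. Moreover, $\|\psi_\tau\|_{(-s)}^2\lesssim h^{2s+1}$ for $0\le s\le2d$.*
3. *For $\alpha\in\{0,1\}$ and every $f$, $\ \mathbb E_\tau\langle f,\psi_\tau\rangle^2\lesssim h^{d+1+2\alpha}\|f\|_{(\alpha)}^2$.*

*Proof.* With $y=(u\cdot x-b)/h$,
$$\psi_\tau=\kappa\big(\chi\,\theta''(y)+2h\,(\partial_u\chi)\,\theta'(y)+h^2(\Delta\chi)\,\theta(y)\big).\tag{9}$$
Thus $\psi_\tau=O(\kappa)$, and its support has volume $O(h)$.

1) The first claim is immediate, and the second follows from Lemma 13 for small $\kappa$. On the support of $\chi$,
$$\ell_{C_\tau}(x)=|x-bu|^2+a^2-2a|u\cdot x-b|,\qquad a=\sqrt{\delta^2+b^2}.$$
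Moving the Laplacian onto this function gives
$$\langle\ell_{C_\tau},\psi_\tau\rangle=\kappa h^2\Big(O(h)-4a\int_{u\cdot x=b}\chi\Big),$$
and the surface integral is bounded below by a positive constant.

2) In (9), substitute
$$\theta^{(i)}(y)=h^{2d}\Big(\prod_lu_l^{-2}\Big)\partial_1^2\cdots\partial_d^2\big[\Theta^{(i)}(y)\big].$$
Move the smooth factors inside the derivatives by Leibniz's rule. The resulting $\phi_\nu$ are $O(h^{2d})$ and have supports of volume $O(h)$. This proves the representation and the Sobolev bound for $s=2d$. The bound for $s=0$ follows from (9), and Hölder's inequality gives the intermediate cases.

3) By density, assume $f\in C_c^\infty$. With $G=\chi\Delta f$,
$$\langle f,\psi_\tau\rangle=\frac{\kappa h^3}{2\pi}\int_{\mathbb R}\hat\theta(hs)\,\hat G(-su)\,e^{-isb}\,ds.$$
Extend the average over $\tau$ to an integral over all unit vectors $u$ and all $b\in\mathbb R$. Plancherel's identity in $b$ and polar coordinates give
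$$\mathbb E_\tau\langle f,\psi_\tau\rangle^2\lesssim h^6\int_{\mathbb R^d}|\hat\theta(h|\xi|)|^2\,|\xi|^{1-d}\,|\hat G(\xi)|^2d\xi.$$
Since $\theta=\Theta^{(2d)}$, we have $|\hat\theta(t)|^2\lesssim t^{d-1}(1+t)^{-4}$ for $t\ge0$. Also $(1+h|\xi|)^{-4}\le(h\langle\xi\rangle)^{2\alpha-4}$. The right side is therefore $O(h^{d+1+2\alpha}\|G\|_{(\alpha-2)}^2)$, and $\|G\|_{(\alpha-2)}\lesssim\|f\|_{(\alpha)}$. □

For a given protocol, let $Q_\tau$ and $Q_0$ be the transcript laws when the records are drawn independently from $P_\tau$ and $P_0$, respectively.

**Proposition 15.** *Let $h$ be sufficiently small. Suppose that*
$$\mathbb E_\tau\mathrm{KL}(Q_\tau\|Q_0)\le\tfrac14\log(1/h)\qquad\text{or}\qquad\mathbb E_\tau\mathrm{KL}(Q_0\|Q_\tau)\le\tfrac18.$$
*Then the protocol has $\mathcal E_n\ge\frac12c_0h^2-O(\sqrt{\log n/n})$.*

*Proof.* We may assume $\hat C\in\mathcal D^K$, since projection onto $\mathcal D$ cannot increase the cost. Let $S$ be the event $\langle\ell_{\hat C},\psi_\tau\rangle\le-c_0h^2$. Outside $S$, Lemma 14(1) and the optimality of $C_\tau$ for $P_0$ give
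$$F_{P_\tau}(\hat C)-F_{P_\tau}(C_\tau)\ge c_0h^2.$$

If the transcript is drawn from $Q_0$ independently of $\tau$, then $S$ has probability $O(h^{d-1})=O(h)$. This follows from Markov's inequality and Lemma 14(3), with $\alpha=1$ and $f=\chi_0\ell_{\hat C}$.

Let $\pi_S$ be the probability of $S$ when the transcript is drawn from $Q_\tau$. Under the first hypothesis, data processing gives
$$\pi_S\big(\log(1/h)-O(1)\big)\le\tfrac14\log(1/h)+\log2.$$
Under the second, Pinsker's inequality gives $\pi_S\le O(h)+\frac14$. In both cases $\pi_S\le\frac12$, so the expected excess cost for $P_\tau$ is at least $\frac12c_0h^2$.

Finally, Hoeffding's inequality on a $1/n$-net of $\mathcal D^K$ gives $\mathbb E\sup_{C\in\mathcal D^K}|F_V(C)-F_{P_\tau}(C)|\lesssim\sqrt{\log n/n}$. The bound thus holds on average over $V$, and hence for some $V$. □

## IV. Privacy and Utility Analysis

### A. Privacy Analysis

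**Theorem 16.** *$\mathrm{FSM}_{1,h}$ is $\epsilon d_E$-private and $\mathrm{FSM}_{0,h}$ is $\epsilon$-LDP. Algorithm 1 has the privacy guarantee of the mechanism it uses.*

*Proof.* The frequency $j$ is independent of $v$, and $|\eta_j\operatorname{cas}(j\cdot v)|\le x_0:=\sqrt2\min\{\epsilon,1\}/4$. For $\alpha=1$, the gradient in $v$ of the log-probability of a report has norm at most $x_0/(1-x_0)\le\epsilon$. For $\alpha=0$, each log-likelihood ratio is at most $\log\frac{1+x_0}{1-x_0}\le\frac{2x_0}{1-x_0^2}\le\epsilon$. The server's steps are post-processing. □

### B. Utility Analysis

**Theorem 17.** *For all sufficiently large $n$, uniformly in $L_0\le L\le\infty$,*
$$\mathcal E_n(\mathrm{BPM}_L)\asymp\min\left\{\Big(\frac{\log n}n\Big)^{\frac2{2d+3}},\ \Big(\frac{\log n}{n\,\omega_L}\Big)^{\frac2{d+4}}\right\}.$$
*The lower bound holds uniformly in $0<L\le\infty$.*

*Proof.* Let $h_*^2$ denote the right side, and put $I(h)=h^{2d+3}+\omega_Lh^{d+4}$. Then $I(h_*)\asymp\log n/n$. Since $\omega_L\lesssim1$, we also have $\log(1/h_*)\asymp\log n$ and $\sqrt{\log n/n}=o(h_*^2)$, uniformly in $L$.

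The upper bound follows from Proposition 7 and Lemma 10 with $h=h_*$.

For the lower bound, the density of one report under $P_0$ is of order $m_L$ on $\mathcal R_L$, by (2). Under $P_\tau$ it changes by $\lambda_Lg_L*\psi_\tau$, because $\int\psi_\tau=0$. Bounding KL by $\chi^2$ and using Theorem 9 and Lemma 14(2),
$$\mathrm{KL}(Q_\tau\|Q_0)\lesssim n\,\mathcal N(g_L*\psi_\tau)^2\lesssim n\,I(h).$$
Apply Proposition 15 with $h$ a small constant multiple of $h_*$. □

**Remark 1.** In [1, Remark 2], $L$ is chosen according to the mean squared displacement of a report. For the excess cost, every fixed $L$ attains the best order available to BPM, and no choice depending on $n$ improves it. The advantage over Laplace noise disappears at $\epsilon L=\big(\frac{d-1}{2d+3}+o(1)\big)\log n$.

**Remark 2.** The exponents do not depend on the budget. Thus, for large $n$, BPM with any fixed threshold and budget beats the Laplace mechanism with any other fixed budget. Clipping Laplace reports to a box cannot have this effect, since clipping is post-processing.

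Next, let $\mathrm{CL}$ add independent noise of density $\gamma_1(t)=\frac a2e^{-a|t|}$ to each coordinate. The baseline of [1] has $a=\epsilon/d$.

**Theorem 18.** *For fixed $a>0$ and large $n$, $\ \mathcal E_n(\mathrm{CL})\asymp(\log n/n)^{2/(4d+1)}$.*

*Proof.* The noise density $\gamma$ has transform $\prod_l(1+\xi_l^2/a^2)^{-1}$. So $U_C=\prod_l(1-a^{-2}\partial_l^2)\,w_C$ is unbiased, with second moment $O(\|w_C\|_{(2d)}^2)=O(h^{3-4d})$. Proposition 7 with $h^{4d+1}=\log n/n$ gives the upper bound.

For $\phi\in L^2[0,1]$, both $|\gamma_1*\phi|$ and $|\gamma_1'*\phi|$ are $O(\gamma_1\|\phi\|_2)$ pointwise, and $\gamma_1''*\phi=a^2(\gamma_1*\phi-\phi)$. These three maps are therefore bounded from $L^2[0,1]$ to $L^2(dt/\gamma_1)$. Taking tensor products,
$$\int\frac{(\gamma*\partial^\nu\phi)^2}{\gamma}\lesssim\|\phi\|_2^2\qquad\big(\phi\in L^2(\mathcal D),\ \nu\in\{0,1,2\}^d\big).$$
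Since $\gamma*P_0\asymp\gamma$, Lemma 14(2) gives $\mathrm{KL}(Q_\tau\|Q_0)\lesssim nh^{4d+1}$. Apply Proposition 15 with $h^{4d+1}$ a small multiple of $\log n/n$. □

**Theorem 19.** *Let $0<\epsilon\le\epsilon_0$ and let $N=n\epsilon^2$ be sufficiently large. With constants depending only on $d$, $K$ and $\epsilon_0$, the following hold.*

1. *The infimum of $\mathcal E_n$ over one-round $\epsilon d_E$-private protocols is of order $(\log N/N)^{2/(d+3)}$, and FSM attains this order.*
2. *Every interactive $\epsilon d_E$-private protocol has $\mathcal E_n\gtrsim N^{-2/(d+3)}$.*

*For $d\ge4$, both statements hold for $\epsilon$-LDP with $d+1$ in place of $d+3$.*

*Proof.* Take $\alpha=1$ for $\epsilon d_E$-privacy and $\alpha=0$ for LDP, and put $q=d+1+2\alpha\ge5$. The upper bounds follow from Theorem 16, Lemma 12 and Proposition 7 with $h^q=\log N/N$.

For the lower bounds, fix a transcript $t$ of positive density under $Q_0$, and put
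$$f_i(v)=\frac{q_i(t|v)}{\int q_i(t|\cdot)\,dP_0}-1,\qquad\Lambda_i=\langle f_i,\psi_\tau\rangle.$$
Then $dQ_\tau/dQ_0=\prod_i(1+\Lambda_i)$, and $|\Lambda_i|\le\frac12$ by Lemma 14(1). Moreover $\mathbb E_{Q_0}\Lambda_i=0$, because $(1+\Lambda_i)Q_0$ is the transcript law when only user $i$ draws from $P_\tau$.

Privacy gives $|f_i|\lesssim\epsilon$ on $\mathcal D$. When $\alpha=1$, it also makes $f_i$ Lipschitz with constant $O(\epsilon)$. Multiply $f_i$ by a fixed smooth cutoff that is supported inside $\mathcal D$ and equals one on $\operatorname{supp}\chi$. This leaves $\Lambda_i$ unchanged and gives a function with $\|\cdot\|_{(\alpha)}\lesssim\epsilon$. By Lemma 14(3), for every such $t$,
$$\mathbb E_\tau\Lambda_i^2\lesssim\epsilon^2h^q.$$

In one round, the reports are independent given the public randomness. Bounding each KL-divergence by $\chi^2$ gives
$$\mathbb E_\tau\mathrm{KL}(Q_\tau\|Q_0)\le\sum_i\mathbb E_{Q_0}\mathbb E_\tau\Lambda_i^2\lesssim Nh^q.$$
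For an interactive protocol, the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$ gives the same bound on $\mathbb E_\tau\mathrm{KL}(Q_0\|Q_\tau)$.

Apply Proposition 15 with $h^q$ a small multiple of $\log N/N$ in the first case, and of $1/N$ in the second. The term $\sqrt{\log n/n}$ is negligible because $q\ge5$ and $n\gtrsim N$. □

## V. Related Work

The notion of d_χ-privacy is due to Chatzikokolakis *et al.* [2], and the planar Laplace mechanism to Andrés *et al.* [3]. BPM, its privacy proof and its use for clustering are due to Yang *et al.* [1]. We know of no earlier minimax rate for K-means from either mechanism.

Work on K-means under LDP allows a multiplicative error. Stemmer [9] proved that total additive error $\Omega(\sqrt n)$ is necessary. Chang *et al.* [10] attained $\tilde O(\sqrt n)$ in one round, with a ratio arbitrarily close to that of a given non-private solver. Chaturvedi *et al.* [11] and Dupré la Tour *et al.* [12] improved the dependence on other parameters. In low dimension, the constructions in [10], [12] pay a factor $\eta^{-O(d)}$ for ratio $1+\eta$, which after balancing corresponds to a per-user excess of $n^{-\Omega(1/d)}$. Theorem 19 identifies the exponent for $d\ge4$ and raises the lower bound at ratio one from $\sqrt n$ to $n^{1-2/(d+1)}$.

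The closest method is the deconvolution K-means of Loustau [13], made adaptive by Chichignoud and Loustau [14]. The idea of minimizing a deconvolved cost comes from there. The clustering rates in [13] require a Hölder density, Pollard's regularity condition and a noise transform without zeros, and have no matching lower bound. Our setting has none of these assumptions. In one dimension, Belomestny and Goldenshluger [15] studied when standard deconvolution rates survive zeros of the noise transform. Theorem 9 is a multi-dimensional instance of that phenomenon. Xiong *et al.* [16] analysed maximum likelihood for one-dimensional Laplace reports.

Duchi *et al.* [17] used orthogonal series for locally private density estimation and showed that Laplace noise can be suboptimal. Liu *et al.* [18] obtained sharp critical rates for smooth queries with a one-bit Fourier mechanism. Random frequencies also underlie quantized and private compressive K-means [19], [20]. FSM adapts these ideas to the constraint (1).

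Random smoothing is standard in optimization [21]. Breaking ties between optimal quantizers goes back to Bartlett *et al.* [22]. Our perturbations are localized ridgelets [23], and hiding a direction behind vanishing moments is familiar from statistical query lower bounds [24]. The factorization of interactive transcripts is used in the same spirit in [18], [25].

## VI. Conclusion

We determined how accurately K-means can be solved from BPM reports. Truncation improves the exponent from $2/(2d+3)$ to $2/(d+4)$, and the best possible exponent under $\epsilon d_E$-privacy is $2/(d+3)$.

The results concern large populations with fixed $d$ and $K$, and we have not optimized the constants. The server searches a net exhaustively, and its BPM estimators are defined by duality, so we make no claim of practical efficiency. Whether interaction can remove the logarithm in Theorem 19 remains open.
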